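\documentclass{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newproof{proof}{Proof}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Direct Approach to Complete Distributivity of Local Upper Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The local upper approximations determined by a binary relation form a complete lattice. Mani and Radeleczki characterized its complete distributivity by a first order condition on the relation, using a theorem of formal concept analysis. In this note that criterion is proved for arbitrary relations from the definitions and the axiom of choice alone. A failure of the condition is read as a matrix of neighborhoods that violates the distributive law. Concept lattices, representation theorems and the self-duality of complete distributivity are not needed. The companion criteria for spatial lattices, for reflexive antisymmetric relations and for groupoids of up-directed relations are also derived. For reflexive antisymmetric relations, ordinary distributivity is shown to imply transitivity.
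\end{abstract}

\end{frontmatter}

\section{Introduction}

A set $S$ with a binary relation $R$ is known in rough set theory as a \emph{general approximation space}. The \emph{local upper approximation} of a subset consists of everything to which some member of the subset is related. When $R$ is a quasi order, these approximations are closed under unions and intersections, and so they form a completely distributive lattice. The parthood relations studied by Mani and Radeleczki \cite{mr} need not be transitive. Meets may then be smaller than intersections, and distributivity may fail.

The main lattice-theoretical result of \cite{mr} (Theorem 22 there) describes the relations for which the lattice is completely distributive, and Theorems 23--26 of that paper are derived from it. Its proof passes to a concept lattice and quotes \cite[Theorem 40]{gw}, which carries the whole difficulty.

In this note the criterion is proved by comparing it directly with the distributive law. If the criterion fails at a pair $(a,b)$, then there is a counterexample for each of its candidate witnesses $(h,n)$. \emph{When these counterexamples are arranged with rows $h$ and columns $n$, the point $b$ lies on one side of the distributive law and not on the other.} The converse is a verification of the same length. No earlier result is used in either half.

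Notation and earlier work are covered in the next section. The criterion is proved in the third section and illustrated in the fourth. Spatial lattices, parthoods and groupoids are treated in the fifth section, and connections with classical theorems are noted in the last.

\section{Some Background}

\subsection{Neighborhoods and Local Approximations}

The prefix notation of \cite{mr} is retained, so $Rab$ means $(a,b)\in R$. The set $S$ may be infinite, and nothing is assumed about $R$ unless stated. For $a\in S$ and $A\subseteq S$, let
\begin{align*}
[a]_i &= \{x:\, Rax\}, & A^{\triangle} &= \bigcup_{a\in A}[a]_i,\\
[a] &= \{x:\, Rxa\}, & A^{\blacktriangle} &= \bigcup_{a\in A}[a].
\end{align*}
The word \emph{granule} will be reserved for sets of the form $[a]_i$. Thus $\wp(S)^{\triangle}=\{A^{\triangle}:\,A\subseteq S\}$ is the set of all unions of granules. The set $\wp(S)^{\blacktriangle}$ is obtained in the same way from $R^{-1}$.

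\subsection{Lattice Concepts}

Under inclusion, $\wp(S)^{\triangle}$ is a complete lattice whose joins are unions. The meet of a family is the largest union of granules included in all of its members. That is,
\begin{equation}
b\in\bigwedge_{j\in J}X_j \;\text{ if and only if }\; (\exists h)\,\bigl(b\in[h]_i \,\&\, (\forall j\in J)\,[h]_i\subseteq X_j\bigr). \tag{meet}
\end{equation}
The lattice is \emph{completely distributive} if all families $(X_{jk})_{j\in J,\,k\in K_j}$ of its elements satisfy
\begin{equation}
\bigwedge_{j\in J}\,\bigcup_{k\in K_j}X_{jk} \;=\; \bigcup_{f\in\prod_j K_j}\,\bigwedge_{j\in J}X_{jf(j)}. \tag{cd}
\end{equation}
The right side is always included in the left. As is usual for this law, the axiom of choice is assumed.

An element of a complete lattice is \emph{completely join-irreducible} if it belongs to every set of which it is the join. The lattice is \emph{spatial} if each element is a join of such elements. In $\wp(S)^{\triangle}$, a completely join-irreducible element is a union of granules, and so is itself a granule.

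\subsection{Earlier Work}

The criterion has a long history in other forms. Zaretskii \cite{za} proved that this lattice is completely distributive exactly when $R$ is regular in the semigroup of relations. See also \cite{ya,sc,ba,xl}. Raney \cite{ra60} gave a corresponding condition for abstract lattices. The closest earlier work is the first order criterion for concept lattices in Ern\'e \cite{er} and in Ganter and Wille \cite[Theorem 40]{gw}. The advantage of complementary contexts, which is implicit in working with unions of granules, is pointed out in \cite{er}. The concept lattice criterion was applied to tolerances in \cite{jr14}. Lai and Shen \cite{ls} obtain Zaretskii's theorem from a much more general theory of enriched categories. They derive regularity from the dual distributive law, derive the law from regularity, and then identify the two laws.

The contribution of this note is the economy of the proof, as the criterion is not new. Testing \textsf{cd} on a family of covers is an idea that goes back to Raney \cite{ra53}, and the sufficiency half below is the standard kind of verification. The older printed proofs, including those in \cite{za,er,gw}, have not been compared line by line with the present one. Overlap with them is possible, and no priority is claimed for individual steps.

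\section{Complete Distributivity: Basic Results}

\begin{definition}
For $n,h\in S$, $n$ will be said to \emph{force} $h$ if every granule that contains $n$ includes $[h]_i$.
\end{definition}

\begin{theorem}[{\cite[Theorem 22]{mr}}]\label{main}
For any binary relation $R$ on $S$, the lattice $\wp(S)^{\triangle}$ is completely distributive if and only if
\begin{equation}
\text{whenever } Rab, \text{ some } n\in[a]_i \text{ forces some } h\in[b]. \tag{force}
\end{equation}
Written out, the condition is
\[(\forall a,b)\Bigl(Rab\longrightarrow(\exists n,h)\bigl(Ran\,\&\,Rhb\,\&\,(\forall x)(Rxn\longrightarrow[h]_i\subseteq[x]_i)\bigr)\Bigr).\]
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that \textsf{force} fails for a pair with $Rab$.
\begin{itemize}
\item For each $h\in[b]$ and $n\in[a]_i$, choose a granule $X_{hn}$ that contains $n$ and does not include $[h]_i$. Consider \textsf{cd} for this matrix.
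\item Every row covers $[a]_i$, and $b\in[a]_i$. By \textsf{meet}, $b$ is in the left side.
\item If $b$ were in the right side, \textsf{meet} would give $f$ and $h\in[b]$ with $[h]_i\subseteq X_{jf(j)}$ for every row $j$. This is impossible for $j=h$. So \textsf{cd} fails.
\end{itemize}

\emph{Sufficiency.} Assume \textsf{force}, and let $b$ be in the left side of \textsf{cd}.
\begin{itemize}
\item By \textsf{meet}, there is an $a$ with $b\in[a]_i\subseteq\bigcup_k X_{jk}$ for all $j$. Take $n\in[a]_i$ that forces some $h\in[b]$.
\item For each $j$, choose $f(j)$ with $n\in X_{jf(j)}$. This set is a union of granules, one of which contains $n$ and therefore includes $[h]_i$.
\item So $b\in[h]_i\subseteq X_{jf(j)}$ for all $j$. By \textsf{meet}, $b$ is in the right side. \qed
\end{itemize}
\end{proof}

\begin{remark}
The violating family is rectangular, so the theorem is unchanged if all the sets $K_j$ in \textsf{cd} are required to coincide. The premise $Rxn$ occurs in the verbal statement and in the proof of \cite[Theorem 22]{mr}, but is missing from the formula displayed there. It cannot be dropped (see Section \ref{dense}).
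\end{remark}

\begin{corollary}
If all of the sets $[x]$ and $[x]_i$ are finite and $\wp(S)^{\triangle}$ is distributive, then it is completely distributive.
\end{corollary}

\begin{proof}
Otherwise \textsf{force} fails, and the matrix constructed above is finite. But finite instances of \textsf{cd} hold in a distributive lattice. \qed
\end{proof}

\begin{corollary}\label{inv}
For any $R$, $\wp(S)^{\triangle}$ is completely distributive if and only if $\wp(S)^{\blacktriangle}$ is.
\end{corollary}

\begin{proof}
Expanding the inclusion, \textsf{force} says that for all $a,b$,
\begin{equation}
Rab\longrightarrow(\exists n,h)\bigl(Ran\,\&\,Rhb\,\&\,(\forall x,y)(Rxn\,\&\,Rhy\longrightarrow Rxy)\bigr). \tag{sym}
\end{equation}
Replacing $R$ by $R^{-1}$ merely interchanges $a$ with $b$, $n$ with $h$, and $x$ with $y$. \qed
\end{proof}

This equivalence is also found in \cite[Section 4]{jr24}.

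\section{Illustrative Examples}

A relation is \emph{up-directed} if any two granules intersect. Both of the following relations have this property.

\subsection{A Cyclic Parthood}

Let $S=\{0,1,2\}$ with $[0]_i=\{0,1\}$, $[1]_i=\{1,2\}$ and $[2]_i=\{2,0\}$. The relation is reflexive and antisymmetric. For $a=0$ and $b=1$, both $h$ and $n$ range over $\{0,1\}$, and the proof yields the matrix
\[\begin{pmatrix}X_{00}&X_{01}\\ X_{10}&X_{11}\end{pmatrix}=\begin{pmatrix}[2]_i&[1]_i\\ [0]_i&[0]_i\end{pmatrix}.\]
The left side of \textsf{cd} is $S\wedge[0]_i=\{0,1\}$. The right side is empty, because the meet of any two distinct granules is empty.

\subsection{A Dense Order}\label{dense}

Let $R$ be the strict order of the real numbers, so that $[x]_i=(x,\infty)$. If $a<n<b$, then $n$ forces itself. So \textsf{force} holds with $h=n$, and the lattice is completely distributive. It is not spatial, since each granule is a union of strictly smaller ones. No granule is included in all the others, which shows that the premise $Rxn$ is needed.

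\section{Spatial Lattices, Parthoods and Groupoids}

\begin{theorem}[{\cite[Theorems 23, 24]{mr}}]\label{spatial}
If $\wp(S)^{\triangle}$ is spatial, then the following are equivalent:
\begin{description}
\item[i] $\wp(S)^{\triangle}$ is completely distributive.
\item[ii] Every completely join-irreducible element $[s]_i$ satisfies
\[[s]_i\nsubseteq\bigcup\{[x]_i:\,[x]_i\nsupseteq[s]_i\}.\]
\end{description}
If $\wp(S)^{\blacktriangle}$ is spatial, then the same equivalence holds for it, with $[\,\cdot\,]$ in place of $[\,\cdot\,]_i$.
\end{theorem}

\begin{proof}
The displayed formula says that some $n\in[s]_i$ forces $s$ (compare the \emph{cores} of \cite{jr24}).
\begin{description}
\item[i $\Rightarrow$ ii] If $n\in[s]_i$ forces $h$, then $[h]_i\subseteq[s]_i$. By \textsf{force}, these granules $[h]_i$ cover $[s]_i$. So one of them equals $[s]_i$, and the corresponding $n$ forces $s$.
\item[ii $\Rightarrow$ i] Let $Rab$. By spatiality, $b\in[h]_i\subseteq[a]_i$ for some completely join-irreducible $[h]_i$. By (ii), some $n\in[h]_i\subseteq[a]_i$ forces $h$. So \textsf{force} holds.
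\end{description}
The last assertion is the first one applied to $R^{-1}$. \qed
\end{proof}

The next theorem is \cite[Theorem 25]{mr} with assertion (ii) added. In view of Zaretskii's theorem, the equivalence of (i) and (iii) amounts to Wolk's characterization of partial orders \cite{wo}.

\begin{theorem}\label{part}
If $R$ is reflexive and antisymmetric, then the following are equivalent:
\begin{description}
\item[i] $\wp(S)^{\triangle}$ is completely distributive.
\item[ii] $\wp(S)^{\triangle}$ is distributive.
\item[iii] $R$ is transitive.
\item[iv] $\wp(S)^{\blacktriangle}$ is completely distributive.
\end{description}
\end{theorem}

\begin{proof}
Assertion (ii) is a special case of (i), and (i) is equivalent to (iv) by Corollary \ref{inv}.

\medskip\noindent\textbf{ii $\Rightarrow$ iii.} Let $Rus$. It has to be shown that $[s]_i\subseteq[u]_i$.
\begin{itemize}
\item Put $B=([s]_i\setminus\{s\})^{\triangle}$. Then $[s]_i\subseteq[u]_i\cup B$ by reflexivity and $Rus$, while $s\notin B$ by antisymmetry.
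\item By distributivity, $s\in[s]_i=([s]_i\wedge[u]_i)\cup([s]_i\wedge B)$. So $s\in[s]_i\wedge[u]_i$, and \textsf{meet} gives $s\in[h]_i\subseteq[s]_i\cap[u]_i$ for some $h$.
\item Now $Rhs$ holds, and so does $Rsh$ because $h\in[h]_i\subseteq[s]_i$. Hence $h=s$, and $[s]_i\subseteq[u]_i$.
\end{itemize}

\noindent\textbf{iii $\Rightarrow$ i.} By transitivity every element forces itself. Given $Rab$, reflexivity allows the choice $n=h=a$ in \textsf{force}. \qed
\end{proof}

Following \cite{cl}, a groupoid \emph{corresponds} to an up-directed relation $R$ if $ab=b$ whenever $Rab$, and $ab\in[a]_i\cap[b]_i$ otherwise.

\begin{corollary}[{\cite[Theorem 26]{mr}}]
If a groupoid on $S$ corresponds to an up-directed relation $R$, then $\wp(S)^{\triangle}$ is completely distributive if and only if, whenever $ab=b$, there are $n,h$ with
\[an=n\;\&\;hb=b\;\&\;(\forall k,s)(kn=n\,\&\,hs=s\longrightarrow ks=s).\]
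\end{corollary}

\begin{proof}
Since $ab\in[a]_i$ in all cases, $ab=b$ is equivalent to $Rab$. So the condition is \textsf{sym}. \qed
\end{proof}

Here $kn=n$ is a premise, like $Rxn$ in Theorem \ref{main}. It is printed as a conjunct in \cite{mr}.

\section{Further Remarks}

In this note the criterion of \cite{mr} has been proved with one description of meets and one choice in each direction. The classical theorems through which it can be reached are themselves recovered from this proof by translation:
\begin{itemize}
\item \emph{Concept lattices} \cite[Theorem 40]{gw}. The proof of Theorem \ref{main} applies verbatim to a relation $R\subseteq G\times M$. If $R$ is the complement of the incidence relation of a context, then the unions of granules are the complements of the intents, and so they form a copy of the concept lattice. Further, $Rkn$ means $k\notin\{n\}'$, and $[h]_i\subseteq[k]_i$ means $h\in\{k\}''$.

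\item \emph{Regular relations} \cite{za,sc}. Let $Qnh$ mean that $n$ forces $h$, and compose relations from left to right. Then $Q$ is the largest relation $P$ with $RPR\subseteq R$, and \textsf{force} says that $R\subseteq RQR$. So \textsf{force} holds if and only if $R=RPR$ for some $P$.

\item \emph{Abstract lattices} \cite{ra60}. On a complete lattice $L$, let $R$ be the relation $\nleq$. Then $X^{\triangle}=[\bigvee X]_i$ for all $X\subseteq L$, and $x\mapsto[x]_i$ is an order isomorphism onto $\wp(L)^{\triangle}$. So $L$ is completely distributive if and only if, whenever $a\nleq b$, there are $n,h$ with $a\nleq n$ and $h\nleq b$ such that every $x$ satisfies $x\leq n$ or $h\leq x$. This condition is self-dual, and therefore so is complete distributivity.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ba} H.-J. Bandelt, Regularity and complete distributivity, Semigroup Forum 19 (1980) 123--126.

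\bibitem{cl} I. Chajda, H. L\"anger, Groupoids assigned to relational systems, Math. Bohemica 138 (2013) 15--23.

\bibitem{er} M. Ern\'e, Distributive laws for concept lattices, Algebra Universalis 30 (1993) 538--580.

\bibitem{gw} B. Ganter, R. Wille, Formal Concept Analysis: Mathematical Foundations, Springer, 1999.

\bibitem{jr14} J. J\"arvinen, S. Radeleczki, Rough sets determined by tolerances, Internat. J. Approx. Reasoning 55 (2014) 1419--1438.

\bibitem{jr24} J. J\"arvinen, S. Radeleczki, The structure of rough sets defined by reflexive relations, arXiv:2412.10863.

\bibitem{ls} H. Lai, L. Shen, Regularity vs. constructive complete (co)distributivity, arXiv:1606.08930.

\bibitem{mr} A. Mani, S. Radeleczki, Algebraic approach to directed rough sets, arXiv preprint, April 2020.

\bibitem{ra53} G. N. Raney, A subdirect-union representation for completely distributive complete lattices, Proc. Amer. Math. Soc. 4 (1953) 518--522.

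\bibitem{ra60} G. N. Raney, Tight Galois connections and complete distributivity, Trans. Amer. Math. Soc. 97 (1960) 418--426.

\bibitem{sc} B. M. Schein, Regular elements of the semigroup of all binary relations, Semigroup Forum 13 (1976) 95--102.

\bibitem{wo} E. S. Wolk, A characterization of partial order, Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys. 17 (1969) 207--208.

\bibitem{xl} X.-Q. Xu, Y.-M. Liu, Regular relations and strictly completely regular ordered spaces, Topology Appl. 135 (2004) 1--12.

\bibitem{ya} J.-C. Yang, A theorem on the semigroup of binary relations, Proc. Amer. Math. Soc. 22 (1969) 134--135.

\bibitem{za} K. A. Zaretskii, Regular elements of the semigroup of binary relations, Uspekhi Mat. Nauk 17:3 (1962) 177--179.

\end{thebibliography}

\end{document}
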